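# Teaching Dimension and the Complexity of Labeling a Noisy Pool

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many label requests are needed to label an entire pool with *no more* mistakes than the best concept, when that concept makes at most $k$ mistakes. For $k=0$ this is Exact learning with membership queries. We show that the cost of persistent noise grows only as $k^{2/3}$. For every concept space, with VC dimension $d$ and star number $s$, the worst-case cost is $\Theta(k^{2/3}d^{1/3})+\tilde\Theta(s)$ when $k\ge d$. We also determine, up to logarithmic factors, the optimal pool-dependent bound in terms of $k$, $d$ and the teaching dimension of random subsamples.

## 1 Overview of Main Results

Hanneke's analysis of noisy active learning [1] contains a subroutine, *Label*, that labels a whole pool. Each label it assigns is either the oracle's or that of a near-optimal concept $h^*$, so it makes no more mistakes than $h^*$. If $h^*$ makes $k$ mistakes, it requests about $tk$ labels, where $t$ is an extended teaching dimension. In [1] this is one step toward a PAC bound. But annotating the data at hand is often the goal itself, and we ask what that task costs.

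Let $\mathcal U$ be a pool of $m$ examples, and $V$ the set of labelings of $\mathcal U$ realized by a concept space $\mathbb C$. The oracle holds an arbitrary fixed labeling $y$. An algorithm requests labels adaptively and outputs any labeling $g$ of $\mathcal U$. In particular, it may copy the labels it has seen. Let $\mathrm{mis}(g)$ be the number of examples on which $g$ differs from $y$, and let $\mathrm{opt}=\min_{h\in V}\mathrm{mis}(h)$. The *pool labeling complexity* $\#PL(V,k,\delta)$ is the least $q$ for which some randomized algorithm, making at most $q$ requests, achieves
$$\mathrm{mis}(g)\le \mathrm{opt}$$
with probability at least $1-\delta$, for every $y$ with $\mathrm{opt}\le k$. No additive or multiplicative slack is allowed.

It turns out that most of the noisy examples need never be found. Let $d$ be the VC dimension of $\mathbb C$, and $s$ the minimum of $m$ and its star number. For every $\mathbb C$, if $\delta\le 1/16$ and $d+\ln\frac1\delta\le k\le m$, the worst case over pools of at most $m$ examples satisfies
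$$\Omega\Big(k^{2/3}\big(d+\ln\tfrac1\delta\big)^{1/3}+s\Big)\le \#PL\le O\Big(k^{2/3}\big(d+\ln\tfrac1\delta\big)^{1/3}\Big)+\tilde O(s),$$
where $\tilde O$ hides powers of $\log(m/\delta)$. The noise term is tight up to a universal constant.

Many natural spaces have infinite star number, so we also give a bound that depends on the pool. Let $\tau\le s$ be the largest expected teaching dimension of a concept on a random subsample. We prove $\#PL=\tilde O(\Phi(\tau,d,k))$, where
$$\Phi(\tau,d,k)=d^{1/3}k^{2/3}+\min\big\{\tau^{1/3}k^{2/3},\sqrt{\tau dk}\big\}+\min\big\{\tau k^{1/3},\tau d\big\}.$$
Up to logarithmic factors, this is the best possible bound in these three parameters, throughout their range. In terms of $\tau$ and $k$ alone, the answer is $\tau^{1/3}k^{2/3}+\tau k^{1/3}$. In contrast, $\Omega(sk)$ requests can be necessary for deterministic algorithms, and for the stronger pointwise guarantee of *Label*.

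The exponent $2/3$ has a simple source. Requesting $q$ random labels from a noisy region of size $k$ yields a concept with about $k\sqrt{d/q}$ excess mistakes. The same requests correct about $q$ mistakes, and these amounts balance at $q=k^{2/3}d^{1/3}$. The work lies in finding such a region cheaply and in removing the last of the excess. For both purposes we use a Halving procedure that halves the *pool* instead of the version space.

Section 2 discusses earlier work, and Sections 3 and 4 give definitions and basic facts. Section 5 develops the Halving procedure, and Section 6 proves the upper bounds. Section 7 proves the lower bounds, Section 8 treats rectangles, and Section 9 lists open problems.

## 2 Context and Related Work

Without noise, Hegedüs [2] determined the query complexity of Exact learning up to a factor $\log|V|$, using the extended teaching dimension. Hanneke [1] introduced its growth function on samples. Hanneke and Yang [3] showed that the distribution-free version of that function equals $s$. Wiener, Hanneke and El-Yaniv [4] related the teaching dimension of samples to the disagreement coefficient $\theta$. Angluin et al. [5] studied Exact learning with persistent errors, in a model that also provides reliable equivalence queries.

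Approximate guarantees apply to our problem if the slack is set below one mistake, but they are then quadratic in $k$. The optimal first-order PAC bound of Hanneke [6] becomes $O(k^2d)+\tilde O(sd)$. The multiplicative guarantee of Soltani Moakhar et al. [7] becomes $\tilde O(\theta^2k^2d)$. The subroutines of [1] give $\tilde O(sk+sd)$.

The closest result concerns abstention. Puchkin and Zhivotovskiy [8] compete with the best concept using $\tilde O(\theta d/p^2)$ labels, when an abstention costs $\frac12-p$. Requesting an $O(p)$ fraction of their abstentions and guessing the rest leads to $\tilde O((\theta d)^{1/3}k^{2/3}+\theta d)$ for our problem. They do not draw this consequence, but it is the best bound we can extract from earlier work, and it already shows the exponent $2/3$. Its distribution-free form is $\tilde O((sd)^{1/3}k^{2/3}+sd)$. Theorem 1 removes $s$ and all logarithms of $m$ from the first term, and $d$ from the second. Theorem 2 improves the pool-dependent form.

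Several of our tools are borrowed. Isolating a region whose size is comparable to the noise, and then sampling it, is the strategy of [6]. Lemma 1 adapts arguments of [4]. Lemma 2 is essentially due to Brakensiek and Guruswami [9], who used Gilmer's entropy method [10]; we include a short proof. Lemma 3 is a greedy form of the pinning lemma [11, 12]. The lower bounds use biased coins as in [13], and inclusion–exclusion under bounded independence as in [14].

## 3 Notation

Labels lie in $\{0,1\}$. As in [1], a point may occur several times in the pool, and its occurrences may have different oracle labels. We assume $m\ge2$, $|V|\ge2$ and $k\ge1$. Put $L=\lceil\log_2 2m\rceil$ and $\Lambda=L+\ln\frac1\delta$. Entropy $H$ and mutual information $I$ are in nats.

For labelings $f,g$, let $f\oplus g$ be the set of examples on which they differ. From now on $d$ and $s$ refer to $V$, unless stated otherwise. The star number $s$ is the largest size of a set $\{x_1,\dots,x_s\}$ admitting $h_0,\dots,h_s\in V$ with $(h_i\oplus h_0)\cap\{x_1,\dots,x_s\}=\{x_i\}$ for all $i\ge1$. Thus $d\le s$, and $\ln|V|\le d\ln(m+1)$ by Sauer's lemma.

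Given a current labeling $g$ and a concept $h$, we always write
$$A=h\oplus g,\qquad N=y\oplus g.$$
On any $W\subseteq\mathcal U$, the number of mistakes of $g$ minus the number of mistakes of $h$ equals
$$2|A\cap N\cap W|-|A\cap W|.\tag{1}$$

## 4 Teaching Dimension of Subsamples

**Definition 1.** For $h\in V$ and $S\subseteq\mathcal U$, a *specifying set* is a set $R\subseteq S$ such that every $h'\in V$ agreeing with $h$ on $R$ agrees with $h$ on $S$. Let $TD(h,S)$ be the least size of one. Let $S_p$ contain each example independently with probability $p$. Define
$$\tau(h)=\max_{p\in[0,1]}\mathbb E\,TD(h,S_p),\qquad \tau=\max_{h\in V}\tau(h).$$

In the notation of [1], $TD(h,S)=XTD(h,V[S],S)$. A minimal specifying set is a star, so $1\le\tau\le s$.

The bound in [1] uses only subsamples of size about $m/k$. For a bound sublinear in $k$, other sizes must enter. Indeed, a star on $m$ examples requires $\Omega(m)$ requests (Theorem 3), while its teaching dimension at that size is at most $m/k$.

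**Definition 2.** Let $DIS(h,S)$ be the union of $h'\oplus h$ over all $h'\in V$ agreeing with $h$ on $S$. For any labeling $g$, let $B(g,\rho)$ be the union of those sets $h\oplus g$, $h\in V$, that have size at most $\rho$. Put $\theta=\max_{g,\ \rho\ge1}|B(g,\rho)|/\rho$.

Up to constants, $\theta$ is the disagreement coefficient of the uniform distribution on the pool.

**Lemma 1.** *(a) $p\,\mathbb E|DIS(h,S_p)|\le\tau$ for all $h\in V$ and all $p$. (b) $\theta\le9\tau$. (c) $d\le\log_2|V|\le1+\tau\ln m$.*

*Proof.* An example $x\in S$ with $x\in DIS(h,S\setminus\{x\})$ belongs to every specifying set. Hence
$$p\sum_x\Pr\{x\in DIS(h,S_p\setminus\{x\})\}\le\tau,\tag{2}$$
which implies (a).

For (b), suppose $B(g,\rho)$ is nonempty, fix $h$ with $|h\oplus g|\le\rho$, and let $p=1/(4\rho)$. Each $x\in B(g,\rho)\setminus(h\oplus g)$ lies in a set $h'\oplus h$ of size at most $2\rho$. The sample $S_p$ misses that set with probability at least $1/2$. By (2), there are at most $8\tau\rho$ such $x$.

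For (c), scan the examples in the order of independent uniform times in $[0,1]$. Record $h(x)$ whenever the earlier labels of $h$ do not determine it. For each order this is a prefix code for $V$, so its average length is at least $\log_2|V|$. By (2), the expected length for each $h$ is at most $\int_0^1\min\{m,\tau/p\}\,dp\le1+\tau\ln m$. □

**Lemma 2.** *Fix $g$, $X\subseteq\mathcal U$ and an integer $n\ge2$. Let $h\in V$ be random, with $\Pr\{x\in A\}\le1/n$ for all $x\in X$. Then $H(A\cap X)=O\big(\frac sn L\ln(mn)\big)$.*

*Proof.* Suppose the family of all unions of sets $h\oplus g$ shatters $\{x_0,\dots,x_j\}$. Then, for each $i$, some $h_i$ differs from $g$ only at $x_i$ among these examples. So $x_1,\dots,x_j$ is a star centered at $h_0$, and $j\le s$. The family therefore has at most $(m+1)^{s+1}$ members.

Let $Z_1,\dots,Z_n$ be independent copies of $A\cap X$, with union $Y$. Order $X$. For $x\in X$, let $q_i$ be the conditional probability of $x\in Z_i$ given the part of $Z_i$ before $x$. Put $a=\mathbb Eq_1\le1/n$ and $v_x=\mathbb E\,q_1(1-q_1)$. Then $\mathbb E(1-q_1)^2=1-a-v_x\ge(1-a)^2$.

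Given the earlier parts of all the copies, $x\notin Y$ has probability $z=\prod_i(1-q_i)$. The binary entropy $\phi$ satisfies $\phi(z)\ge z(1-z)$, so
$$\mathbb E\phi(z)\ge(1-a)^n-(1-a-v_x)^n\ge nv_x(1-a)^{2(n-1)}\ge nv_x/e^2.$$
By the chain rule, and since conditioning reduces entropy,
$$\sum_xv_x\le e^2H(Y)/n\le e^2(s+1)\ln(m+1)/n.$$
For $q,\beta\le1/2$, Gibbs' inequality gives $\phi(q)\le q\ln\frac1\beta+2\beta$. By symmetry, $\phi(q)\le2q(1-q)\ln\frac1\beta+2\beta$ for all $q$. Taking $\beta=1/(mn)$ gives $H(Z_1)\le2\ln(mn)\sum_xv_x+2/n$. □

## 5 Halving the Pool

Suppose the mistakes of $g$ are sparse in $W$. We will discard half of $W$ so that, on the discarded half, the unknown best concept corrects few of those mistakes. The argument is Bayesian at first. We write $\Pr_T$ and $I_T$ for probability and information under the posterior given a transcript $T$.

**Lemma 3.** *Let $y,Z_0,\dots,Z_J$ be jointly distributed on a finite space, and let $w_j\ge0$. Some randomized strategy with at most $Q$ requests produces a transcript $T$ for which $M=\max_x\sum_jw_jI_T(Z_j;y(x))$ satisfies $\mathbb EM\le\frac1Q\sum_jw_jH(Z_j)$.*

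*Proof.* Always request an example attaining the maximum. Each request lowers $\sum_jw_jH(Z_j\mid\text{transcript})$ by the current value of $\mathbb EM$. Stop after a number of requests chosen uniformly from $\{0,\dots,Q-1\}$. □

We also use the following inequality for events $F,F'$:
$$\Pr(F\cap F')\le2\Pr(F)\Pr(F')+I(\mathbf 1_F;\mathbf 1_{F'}).\tag{3}$$
It follows from the variational bound $\mathbb E_\mu f\le KL(\mu\|\nu)+\ln\mathbb E_\nu e^f$. Take $\mu$ to be the joint law of the indicators, $\nu$ the product of their marginals, and $f$ the product of the indicators.

For $1\le\rho\le\min\{r,u\}$, say that $(h,y)$ *keeps the promise* $(\rho,r,u)$ on $W$ if
$$|A\cap W|\le\rho,\qquad|A|\le r,\qquad|N\cap W|\le u.$$
This property passes to subsets of $W$. The *price* of the promise is
$$\Gamma=\min\Big\{s,\ \theta d\,\frac r\rho,\ \tau\frac{ru}{\rho^2}\Big\}.$$

**Lemma 4.** *(Halve) There is a randomized procedure $\mathrm{Halve}(g,W,\rho,r,u)$ that always makes $O(\Gamma L^5)$ requests and returns $P\subseteq W$ with $|P|\ge|W|/2$. For every $(h,y)$ that keeps the promise and has $|N\cap W|\le|W|/128$,*
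$$\mathbb E\Big[|A\cap N\cap P|-\tfrac1{32}|A\cap P|\Big]\le\frac\rho{32L}.$$

*Proof.* Put $\xi=1/(32L)$ and $Q=\lceil C\Gamma L^5\rceil$, for a large constant $C$. Call the bracketed quantity the *loss*. There are finitely many admissible pairs $(h,y)$, and finitely many decision trees of depth at most $Q$ whose outputs satisfy $|P|\ge|W|/2$. By the minimax theorem, it suffices to achieve expected loss at most $\xi\rho$ under each known prior on admissible pairs.

We apply Lemma 3, with variables chosen below. We then set $b_x=\Pr_T\{x\in N\}$ and return $P=\{x\in W:b_x\le1/64\}$. Since $\sum_{x\in W}b_x\le|W|/128$, we have $|P|\ge|W|/2$. By (3), each $x\in P$ contributes at most $I_T(\mathbf 1_{x\in A};y(x))$ to the posterior expected loss. There is one case for each term of $\Gamma$.

*Case $\Gamma=\theta dr/\rho$.* Use the single variable $h$, with weight 1. Only examples of $B(g,r)$ can belong to $A$. So the expected loss is at most $\theta r\ln|V|/Q\le\xi\rho$.

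*Case $\Gamma=s$.* Let $a_x$ be the prior probability of $x\in A$, and let $J=\lceil\log_2(m/\xi)\rceil$. For $0\le j\le J$ put
$$X_j=\{x\in W:2^{-j-1}<a_x\le2^{-j}\},\qquad Z_j=A\cap X_j,\qquad w_j=2^j.$$
By Lemma 2 and the bound $H(Z_0)\le\ln|V|$, we get $\mathbb EM=O(sL^3/Q)$. An example $x\in X_j$ contributes at most $2^{-j}M\le2a_xM$. The examples of $W$ in no $X_j$ have $\sum a_x\le\xi/2$. The expected loss is therefore at most $2\rho\,\mathbb EM+\xi/2\le\xi\rho$.

*Case $\Gamma=\tau ru/\rho^2$.* Let $J=L-1$ and $p_j=2^{j-J}$ for $0\le j\le J$, so that $\frac1{2m}<p_0\le\frac1m$. By Lemma 1(a) and averaging over $S_{p_j}$, there are fixed sets $S^j$ with
$$p_j\,\mathbb E|DIS(h,S^j)|\le2\tau,\qquad\mathbb E|A\cap S^j|\le2p_jr,$$
where the expectations are under the prior. We take $S^J=\mathcal U$. Use $Z_j=A\cap S^j$ and $w_j=1/p_j$.

Comparison with the distribution on subsets proportional to $m^{-2|Z|}$ shows that $H(Z_j)\le2\ln m\cdot\mathbb E|Z_j|+1/m$. Hence $\mathbb EM=O(rL^2/Q)$.

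The set $A\cup DIS(h,S^j)$ is the union of $h'\oplus g$ over all $h'$ agreeing with $h$ on $S^j$. It is therefore a function of $Z_j$. Let $\pi_j(x)=\Pr_T\{x\in DIS(h,S^j)\}$. Applying (3) to membership in this set gives, for $x\in P$ and every $j$,
$$\Pr\nolimits_T\{x\in A\cap N\}-\tfrac1{32}\Pr\nolimits_T\{x\in A\}\le2b_x\pi_j(x)+p_jM.\tag{4}$$

Let $G=\sum_jp_j\sum_x\pi_j(x)$, so that $\mathbb EG\le2\tau L$. Fix $T$ and $\alpha>0$. Let $j(x)$ be the least $j$ with $\pi_j(x)\le\alpha$, which exists because $\pi_J=0$. If $j=j(x)\ge1$, then $p_j\le2p_{j-1}\pi_{j-1}(x)/\alpha$. Thus $\sum_xp_{j(x)}\le1+2G/\alpha$.

Sum (4) with $j=j(x)$, and use $\sum_{x\in W}b_x\le u$. The posterior expected loss is at most $2\alpha u+M+2MG/\alpha$, whose infimum over $\alpha$ is $M+4\sqrt{uMG}$. By Cauchy–Schwarz, the expected loss is
$$O\Big(rL^2/Q+\sqrt{\tau ruL^3/Q}\Big)\le\xi\rho.\qquad\square$$

Call a set $D$ *dense* if $|N\cap D|\ge|D|/256$; the empty set is dense. Repeated halving ends in a dense set. Fix $\delta'=\delta/(10L^2)$. Below, $\mathrm{Test}(W')$ requests $O(\Lambda)$ uniform draws from $W'$, and reports "sparse" if $g$ errs on less than a $3/512$ fraction of them.

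```
Subroutine: Extract(g, W, ρ, r, u)
Output: A set D ⊆ W
0. D ← ∅
1. Repeat ⌈log₂(2/δ′)⌉ times
2.     W′ ← W \ D
3.     While W′ ≠ ∅ and Test(W′) reports "sparse"
4.         W′ ← W′ \ Halve(g, W′, ρ, r, u)
5.     D ← D ∪ W′
6. Return D
```

**Lemma 5.** *(Extract) Extract makes $O(\Gamma\Lambda^7)$ requests. For each fixed $(h,y)$, with probability at least $1-\delta'$, the set $D$ is dense and, if $(h,y)$ keeps the promise, $|A\cap N\cap(W\setminus D)|\le\rho/4$.*

*Proof.* Each pass through steps 2–5 has at most $L$ tests and $L$ calls to Halve. This gives the request bound.

By Hoeffding's inequality, with probability at least $1-\delta'/2$, every set reported sparse has mistake density at most $1/128$ and every other tested set is dense. In that event $D$ is a disjoint union of dense sets, so it is dense.

Suppose the promise is kept. Within one pass, let $X$ be the sum of $|A\cap N\cap P|$ over those calls to Halve whose input really has density at most $1/128$. The sets $P$ are disjoint. So Lemma 4 gives $\mathbb EX\le\rho/32+\rho/32$, conditionally on the earlier passes. By Markov's inequality, with probability at least $1-\delta'/2$ some pass has $X\le\rho/4$. If the tests are all correct, then $|A\cap N\cap(W\setminus D)|=X$ at the end of that pass. Later passes only enlarge $D$. □

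## 6 The Complexity of Labeling with Noise

The algorithm first reaches $\mathrm{opt}+E$ mistakes, and then removes the excess by correcting labels. It takes parameters $2\le E\le4k$ and $K\ge1$.

Write $\rho_i=2^{L-1-i}$. The operation $\mathrm{Probe}(X,j,\lambda)$ requests the labels of a uniformly random subset of $X$ of size $\min\{|X|,\lceil(2j+8\ln\frac1{\delta'})/\lambda\rceil\}$. Suppose $g$ errs on at least a $\lambda$ fraction of $X$. By the Chernoff bound for sampling without replacement, with probability at least $1-\delta'$, Probe either reads all of $X$ or finds at least $j$ mistakes.

```
Algorithm: LabelPool(E, K)
0. Let g be any labeling, and u ← m
1. While u > 4k:  g ← Improve(g, u, u/4, δ/(4L));  u ← u/2
2. g ← Improve(g, 4k, E, δ/4)
3. Return Finish(g, E, K)

Subroutine: Improve(g, u, E, β)
0. W_0 ← 𝒰, i ← 0
1. While ρ_i ≥ E/2
2.     r ← max{2u, ρ_i}
3.     W_{i+1} ← W_i \ Extract(g, W_i, ρ_i, r, r);  i ← i + 1
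4. Δ ← 𝒰 \ W_i; if Δ = ∅, return g
5. Let V′ contain, for each h ∈ V and j ≤ i, the labeling
   equal to g on W_j and to h elsewhere
6. Request ⌈C (u/E)² (d + ln(1/β))⌉ uniform draws from Δ
7. Return a member of V′ with the fewest mistakes on these draws

Subroutine: Finish(g, E, K)
0. For ρ = ρ_0, ρ_1, ..., 1
1.     W ← B(g, ρ);  D ← Extract(g, W, ρ, ρ, Kρ)
2.     Probe(D, E, 1/256)
3.     If Kρ < 5k, Probe(W, ρ, K/(9τ))
4.     Overwrite g with the labels obtained in steps 2 and 3
5.     If at least E mistakes have been corrected in total, return g
6. Return g
```

Fix $y$ with $\mathrm{opt}\le k$, and let $h$ be a best concept. There are at most $5L^2$ calls to Extract and Probe, each using fresh randomness. So with probability at least $1-\delta/2$ they all meet their guarantees for $(h,y)$. Call this event $\mathcal G$.

**Lemma 6.** *(Improve) Suppose $\max\{k,\mathrm{mis}(g)\}\le u$ and $1<E\le u$. The probability that $\mathcal G$ holds and Improve returns a labeling with more than $\mathrm{opt}+E$ mistakes is at most $\beta$. The number of requests is*
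$$O\Big(\frac{u^2}{E^2}\big(d+\ln\tfrac1\beta\big)+\Lambda^8\min\Big\{s,\ \theta d\frac uE,\ \tau\frac{u^2}{E^2}\Big\}\Big).$$

*Proof.* Every call to Extract has $r/\rho_i\le4u/E$, which gives the request bound. Suppose these calls meet their guarantees, and let $i$ be the final index. Note that $|A|\le2u$ and $|N|\le u$.

We claim that (1) is less than $E/2$ on some $W_j$. If $|A\cap W_j|\le\rho_j$ for all $j\le i$, take $j=i$, since $\rho_i<E/2$. Otherwise take the least $j$ with $|A\cap W_j|>\rho_j$. Then $j\ge1$, and the preceding call had its promise kept. So $|A\cap N\cap W_j|\le\rho_{j-1}/4=\rho_j/2$, and (1) is negative on $W_j$. In either case, some member of $V'$ has at most $\mathrm{opt}+E/2$ mistakes.

The set $\Delta$ is a disjoint union of dense sets, so $|\Delta|\le256u$. All members of $V'$ agree outside $\Delta$. Since the $W_j$ are nested, $V'$ has at most $n+1$ times as many patterns as $V$ on any $n$ examples. Its VC dimension is therefore $O(d)$.

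For a class of VC dimension $O(d)$, $n$ independent draws estimate all error rates to within $O\big(\sqrt{(d+\ln(1/\beta))/n}\big)$, with probability at least $1-\beta$ [15, Chapter 4]. For large $C$ this deviation is at most $E/(1024u)$. Step 7 then loses at most another $E/2$ mistakes. □

**Lemma 7.** *(Finish) Suppose $\mathrm{mis}(g)\le\mathrm{opt}+E$. On $\mathcal G$, Finish returns a labeling with at most $\mathrm{opt}$ mistakes. It then makes $O(E+\Lambda^8\min\{s,\theta d\})$ requests if $K=5k$, and $O(E+\Lambda^8\tau k^{1/3})$ requests if $K=k^{1/3}$.*

*Proof.* Corrections never add mistakes. So $|N|\le5k$ throughout, and an exit in step 5 is correct. We show that at the start of round $\rho$, either $\mathrm{mis}(g)\le\mathrm{opt}$ or $|A|\le\rho$. This holds initially because $\rho_0\ge m$.

Consider a round that ends with $\mathrm{mis}(g)>\mathrm{opt}$. At its start, $|A|\le\rho$. Hence $A\subseteq W$, and the excess over $\mathrm{opt}$ is at most $\rho$.

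Suppose $|N\cap W|>K\rho$. Then $K\rho<5k$, and by Lemma 1(b) the mistake density in $W$ exceeds $K/(9\tau)$. Step 3 finds at least $\rho$ mistakes, which removes the excess. This is a contradiction, so the promise in step 1 is kept, and $|(A\cap N)\setminus D|\le\rho/4$.

Step 2 must read all of $D$, since otherwise it finds $E$ mistakes. Let $A',N'$ be the sets after step 4. The labeling $g$ is unchanged on $N'$, so $A'\cap N'\subseteq(A\cap N)\setminus D$. The excess is still positive, so (1) gives
$$|A'|<2|A'\cap N'|\le\rho/2.$$
This proves the invariant. After round $\rho=1$, a positive excess would force $A'=\varnothing$, which is impossible.

In each round that does not exit, step 2 reads a dense set completely, and so makes at most 256 requests per mistake corrected. Step 2 therefore costs $O(E+\Lambda)$ in total. Step 1 has price $\min\{s,\theta d,\tau K\}$. Step 3 never probes if $K=5k$. If $K=k^{1/3}$, it costs $O(\tau k/K^2+\tau\Lambda)=O(\tau k^{1/3}\Lambda)$ per round. □

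**Theorem 1.** $\ \#PL(V,k,\delta)=O\big(k^{2/3}(d+\ln\frac1\delta)^{1/3}+s\Lambda^9\big)$.

**Theorem 2.** $\ \#PL(V,k,\delta)=\tilde O(\Phi(\tau,d,k))$. *The bound remains valid with $\theta d$ in place of both occurrences of $\tau d$.*

*Proof of Theorems 1 and 2.* Step 1 of LabelPool runs at most $L$ times. It maintains $\mathrm{mis}(g)\le u$, because $k+u/4\le u/2$. By Lemmas 6 and 7 and a union bound, with probability at least $1-\delta$ the output is correct and the request bounds hold. We halt the algorithm if it would exceed them.

Put $d'=d+\ln\frac1\delta$. Step 1 costs $O(L(d+\Lambda)+\tau\Lambda^9)$, which is $O(\tau\Lambda^9)$ by Lemma 1(c). With the better choice of $K$, steps 2 and 3 cost
$$O\Big(E+\frac{k^2d'}{E^2}+\Lambda^8\min\Big\{s,\frac{\theta dk}E,\frac{\tau k^2}{E^2}\Big\}+\Lambda^8\min\{s,\theta d,\tau k^{1/3}\}\Big).$$
For Theorem 1, take $E=\min\{4k,\,2k^{2/3}d'^{1/3}\}$ and use $d,\tau\le s$. For Theorem 2, take
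$$E=\min\Big\{4k,\ 2d^{1/3}k^{2/3}+\min\{\tau^{1/3}k^{2/3},\sqrt{\theta dk}\}\Big\}$$
and use Lemma 1(b,c). □

## 7 Lower Bounds

We first show that Theorem 1 is tight for every concept space.

**Theorem 3.** *Let $\delta\le1/16$. A pool consisting of a star of size $s$ requires $(1-2\delta)s$ requests, even without noise. If $\mathbb C$ shatters $d$ points and $d+\ln\frac1\delta\le k$, then some pool of at most $k$ examples requires $\Omega\big(k^{2/3}(d+\ln\frac1\delta)^{1/3}\big)$ requests.*

*Proof.* On a star, the runs with $y=h_0$ and $y=h_i$ coincide until $x_i$ is requested, and they need different outputs. So when $y=h_0$, each $x_i$ is requested with probability at least $1-2\delta$.

For the second claim, repeat each shattered point $\lfloor k/d\rfloor$ times. Then $k/2\le m\le k$, and every $y$ has $\mathrm{opt}\le k$. Consider a correct algorithm making $q$ distinct requests. We may assume $1\le q\le m/64$. Put $\gamma=16q/m\le1/4$.

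Choose $h$ uniformly from the $2^d$ realizable labelings. Under $\mathbb P$, each label agrees with $h$ independently with probability $\frac12+\gamma$. Under $\mathbb P_0$, the labels are fair coins. For the joint law of $h$, the algorithm's coins and the transcript, the chain rule bounds the KL divergence in either direction by $4\gamma^2q$.

Let $F$ be the event $|g\oplus h|\ge m/4$. On $F$, the set $g\oplus h$ contains $n\ge m/8$ unrequested examples. Under $\mathbb P$, each independently adds $+1$ to $\mathrm{mis}(g)-\mathrm{mis}(h)$ with probability $\frac12+\gamma$, and $-1$ otherwise. A binomial median is at least the floor of the mean. So with conditional probability at least $1/2$, these terms sum to at least $2\gamma n-2\ge4q-2>q$. The requested examples contribute at least $-q$, so the algorithm then fails. Hence $\mathbb P(F)\le2\delta$.

Under $\mathbb P_0$, $g$ is independent of $h$. Symmetry gives $\mathbb P_0(F)\ge1/2$, and Hoeffding's inequality gives $\mathbb P_0(F^c)\le e^{-d/8}$. Data processing in the two directions yields
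$$4\gamma^2q\ge\max\Big\{\tfrac12\ln\tfrac1{8\delta},\ \tfrac{7d}{64}-\ln2\Big\}=\Omega\big(d+\ln\tfrac1\delta\big).$$
Substituting $\gamma=16q/m$ completes the proof. □

The other terms of $\Phi$ come from hiding one codeword among decoys. Let $a\ge4$ be even, let $w\ge64$ be a power of two, and let $\rho\ge a^2$ be an integer. The pool has $a$ *blocks*, each block has $\rho$ *rows*, and each row has $w$ *cells*.

Put $b=\lceil\log_2\max\{w,\rho\}\rceil$. Evaluate the polynomials of degree less than $a$ over $\mathbb F_{2^b}$ at $\rho$ distinct elements. Apply to each value a fixed $\mathbb F_2$-linear map onto a space of size $w$. The result is an $\mathbb F_2$-linear code of dimension at most $ab$, in which any $a$ coordinates of a uniform codeword are independent and uniform.

For a block $i$ and a codeword $c$, the concept $h_{i,c}$ labels cell $c_j$ of each row $j$ of block $i$ with 1, and everything else with 0. Call this class $V_{a,\rho,w}$. It has $\log_2|V_{a,\rho,w}|\le2ab$.

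Under $\mathbb P_0$, the oracle puts a single 1 in each row, independently and uniformly. Under $\mathbb P_i$, block $i$ instead receives a uniform codeword $c$. The *planted* concept $h_{i,c}$ then makes $(a-1)\rho$ mistakes.

**Lemma 8.** *The class $V_{a,\rho,w}$ has $\tau\le3wab$. If $i$ is uniform and $y\sim\mathbb P_i$, any algorithm with at most $wa^2/400$ requests makes at least $\rho/2$ more mistakes than the planted concept, with probability at least $0.15$.*

*Proof.* Fix $h_{i,c}$ and $p$. If $S_p$ contains no positive cell of this concept, use all of $S_p$ as a specifying set. This case contributes at most $(1-p)^\rho\,pa\rho w\le aw$ to the expected size.

Otherwise, let $R$ be the set of rows whose positive cell is sampled. Say that $R$ *determines* row $j$ if every codeword agreeing with $c$ on $R$ agrees with it at $j$. By linearity, some nonempty $R_0\subseteq R$ of size at most $ab$ determines all of $R$. Take the positive cells of $R_0$, together with the sampled cells in the rows of block $i$ not determined by $R$. These form a specifying set.

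Every $j\in R$ not determined by $R\setminus\{j\}$ belongs to $R_0$. As in (2), the expected number of undetermined rows is therefore at most $ab/p$. Negative cells are sampled independently of $R$, so these rows contain at most $wab$ sampled cells in expectation. Thus $\tau\le aw+ab+wab$.

For the second claim, fix the algorithm's coins, and let $q\le wa^2/400$ bound its requests. Declare a row *open* once its 1 is found or half its cells have been requested, and reveal its 1 for free. Under $\mathbb P_0$, a request in a closed row finds the 1 with probability at most $2/w$. So the expected number of open rows is at most $4q/w\le a^2/100$.

With $\mathbb P_0$-probability at least $0.84$, the final transcript $T$ has at most $a^2/16$ open rows. Fix such a $T$. At least half of the blocks are *light*, meaning that they have at most $a/4$ open rows and received at most $wa/100$ requests. We claim that for a light block $i$, and any cell $x$ in a closed row,
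$$\mathbb P_i(T)\ge\tfrac12\mathbb P_0(T),\qquad\mathbb P_i\{y(x)=1\mid T\}\le6/w.\tag{5}$$

The event $T$ prescribes the position of the 1 in each open row, and excludes a fraction $\mu_j<1/2$ of each closed row $j$. Within block $i$, $\sum_j\mu_j\le a/100$. Consider any event of this form in block $i$ that prescribes at most $a/4+1$ rows. The prescriptions have the same probability under $\mathbb P_i$ and $\mathbb P_0$. Given them, the other rows are uniform and $(a/2)$-wise independent under both laws.

By the Bonferroni inequalities, the two conditional probabilities of avoiding all excluded cells differ by at most
$$(a/100)^{a/2}/(a/2)!\le(e/50)^{a/2}.$$
Under $\mathbb P_0$ that probability is $\prod_j(1-\mu_j)\ge4^{-a/100}$, which is more than twice the difference. So the ratio of the $\mathbb P_i$- and $\mathbb P_0$-probabilities of the event lies in $[1/2,3/2]$. The other blocks are independent of block $i$ and have the same law in both cases. Applying this to $T$ and to $T\cap\{y(x)=1\}$ proves (5).

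Consider the cells in closed rows that the algorithm labels 1. By (5) and Markov's inequality, with probability at least $3/4$ under $\mathbb P_i(\cdot\mid T)$, at most half of them are truly 1. The algorithm then makes at least as many mistakes as there are closed rows. This is at least $a\rho-a^2/16\ge(a-1)\rho+\rho/2$. Averaging over $i$ and $T$, the probability is at least $0.84\cdot\frac12\cdot\frac12\cdot\frac34>0.15$. □

**Theorem 4.** *For all integers $1\le d_0\le t$ and $k\ge1$, there is a class $V$ on $O(tk)$ examples with $d=O(d_0\log2tk)$, $\tau=O(t\log2tk)$, and*
$$\#PL(V,k,1/16)=\Omega(\Phi(t,d_0,k)).$$

By Lemma 1(c), the restriction $d_0\le t$ loses only a logarithmic factor.

*Proof.* It suffices to treat the three terms of $\Phi$ separately.

*Third term.* If $k<64$, use the singletons and the all-zero labeling on $t$ examples, and apply Theorem 3. Otherwise let $a$ be the largest even integer at most $\min\{4d_0,k^{1/3}\}$. Let $w$ be the least power of two at least $256t/a$, and let $\rho=a^2$. The planted concept makes fewer than $k$ mistakes. Lemma 8 gives the lower bound $wa^2/400=\Omega(ta)$, with $d$ and $\tau$ as required.

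*First term.* If $k\ge d_0+3$, apply Theorem 3 to all labelings of $d_0$ points. Otherwise the first term is $O(t)$, so the third term dominates it.

*Second term.* We may assume $t\ge32$ and $k\ge256t$, since otherwise another term dominates. Let $a$ be the largest even integer at most $\min\{4d_0,(k/4t)^{1/3}\}$. Let $w$ be the largest power of two at most $\sqrt{tk/a^3}$. Put $\rho=wa^2$ and $z=\lfloor k/4\rfloor$. Then $a\ge4$, $w\ge64$, $a\rho\le k/2$, and
$$\rho=\Omega\big(\sqrt{tka}\big)=\Omega\big(\min\{\sqrt{td_0k},\,t^{1/3}k^{2/3}\}\big).$$

Append to $V_{a,\rho,w}$ two groups of $z$ *address* examples, so that $m=a\rho w+2z=O(tk)$. The concept $h_{i,c}$ encodes $i$ on the first group and $(i,c)$ on the second, using binary codes of distance at least $z/4$. Random codes have this distance with positive probability, because $z\ge a\rho/2\ge16\ln|V|$.

The addresses make teaching cheaper. Put $p_1=4\ln(am)/z$ and $p_2=4\ln(|V|m)/z$, and couple the sets $S_p$ monotonically in $p$. To specify $h_{i,c}$ on $S_p$, take all of $S_{\min\{p,p_1\}}$, together with the part of $S_{\min\{p,p_2\}}$ in block $i$ or in the addresses. There are three cases.

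- If $p\le p_1$, this is all of $S_p$.
- If $p_1<p\le p_2$, then except with probability $1/m$, the first address eliminates all concepts of other blocks. The remaining concepts differ only where we took all of $S_p$.
- If $p>p_2$, then except with probability $1/m$, the second address identifies the concept.

In the exceptional events we use all of $S_p$. Hence
$$\tau\le p_1m+p_2(2z+\rho w)+1=O\big((a+a\rho w/z)\log m\big)=O(t\log2tk).$$

Now label the blocks as in Lemma 8, and label the addresses by independent fair coins. The planted concept makes at most $a\rho+2z\le k$ mistakes. Consider an algorithm with $q\le\rho/400$ requests. The address labels act as internal randomness, so Lemma 8 gives an excess of at least $\rho/2$ on the blocks with probability at least $0.15$.

Conditionally on everything else, the excess on the unrequested addresses is symmetric about zero. The requested addresses contribute at least $-q>-\rho/2$. So the algorithm fails with probability at least $0.075>1/16$. □

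Finally, we show why *Label* cannot achieve these savings. Call a labeling *faithful* if there is a best concept $h$ such that every assigned label is either the oracle's or that of $h$. A best concept is itself faithful.

**Theorem 5.** *If $\mathbb C$ has a star of size $s$, then on some pool every deterministic algorithm needs $sk$ requests to guarantee at most $\mathrm{opt}$ mistakes. For each $s\ge2$, there is a class with star number at most $s$ for which producing a faithful labeling with probability $1-\delta$ needs $(\frac12-\delta)sk$ requests.*

*Proof.* Repeat each star point $2k$ times, and answer according to $h_0$. The output must be $h_0$. If fewer than $k$ copies of some $x_i$ were requested, flip the labels of its other copies. The run is unchanged, but now $\mathrm{mis}(h_i)<k<\mathrm{mis}(h_0)$.

For the second claim, take $s$ groups of $k$ examples, and let $V$ consist of their indicators. Label one uniformly random example 1 and all others 0. The indicator of its group is the unique best concept, and any faithful labeling identifies that group. Comparison with the run on all-zero answers shows that $q$ requests succeed with probability at most $q/(sk)+1/s$. □

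## 8 Example: Axis-Aligned Rectangles

For random pools, Theorem 2 can be stated through the growth function $XTD(\mathbb C,\mathcal D,j,\beta)$ of [1]. For each fixed $h\in\mathbb C$, that quantity bounds $TD(h,S)$ with probability at least $1-\beta$ over $S\sim\mathcal D^j$.

**Lemma 9.** *Let $\mathbb C$ have VC dimension $d$, and let $t=1+\max_{j\le m}XTD(\mathbb C,\mathcal D,j,\delta/m^2)$. Some algorithm makes $\tilde O(\Phi(t,d,k))$ requests and has the following property. Fix $h\in\mathbb C$, draw $\mathcal U\sim\mathcal D^m$, and let $y$ be any labeling with $\mathrm{mis}(h)\le k$. With probability at least $1-2\delta$, the output has at most $\mathrm{mis}(h)$ mistakes.*

*Proof.* A uniform $j$-element subset $S$ of the pool is an i.i.d. sample. So $\sum_{j=1}^m\Pr\{TD(h,S)>t-1\mid\mathcal U\}$ has expectation at most $\delta/m$. With probability at least $1-\delta$, it is at most $1/m$, and then $\tau(h)\le t$. Apply Theorem 2 to $\{h'\in V:\tau(h')\le t\}$. Passing to a subclass does not increase teaching dimensions. □

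Let $\mathcal D$ be a product distribution on $\mathbb R^n$ with continuous CDF, and let $\mathbb C$ be the axis-aligned rectangles of probability at least $\lambda$. Then $d\le2n$, and [1, Lemma 4] gives $XTD(\mathbb C,\mathcal D,j,\beta)=O\big(\frac{n^2}\lambda\log\frac{nj}\beta\big)$. Lemma 9 now yields the following.

**Theorem 6.** *Fix such a rectangle $h$, unknown to the algorithm, and draw the pool from $\mathcal D^m$. Let an adversary flip at most $k$ of the labels of $h$. With probability at least $1-\delta$, the pool can be labeled with no more mistakes than $h$, using*
$$\tilde O\Big(n^{1/3}k^{2/3}+\sqrt{n^3k/\lambda}+n^3/\lambda\Big)$$
*requests.*

The same growth bound gives $\tilde O(n^2k/\lambda)$ for *Label*. At a constant noise rate that is linear in the pool size, whereas Theorem 6 gives $\tilde O(m^{2/3})$ for fixed $n$ and $\lambda$.

## 9 Open Problems

Our upper bounds concern requests only. The procedure Halve comes from the minimax theorem, and computing it by linear programming is far from efficient. An implementation using an empirical risk minimization oracle would be valuable.

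We have not optimized the factor $\Lambda^9$. Some dependence on $m$ is necessary, since thresholds need about $\log_2m$ requests even without noise. Does $O(s\log(m/\delta))$ suffice for the second term of Theorem 1?

Theorem 4 shows that $\Phi$ is optimal as a function of $\tau$, $d$ and $k$, but a particular pool can be easier. It remains open to find a teaching quantity that determines $\#PL(V,k,\delta)$ for each individual $V$, as Hegedüs's theorem does up to a factor $\log|V|$ in the absence of noise.
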